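# When Soft Resets Backfire: A Sharp Threshold for Gated Symplectic Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual-expert simulator corrects a Hamiltonian rollout by pulling each object's position and momentum toward a second prediction. Every such soft reset shrinks the inherited error coordinate by coordinate. We ask whether a sequence of resets also shrinks it. For linear spring networks under random gates, the answer is governed by the visit number $R$, the largest expected number of visits that a random walk on the network pays to its starting point. Gates of mean $\mu$ multiply a flow-invariant norm of the error covariance by at most $\mu^{(3-\sqrt R)/2}$, whatever the network size, the masses, and the gate distribution. The exponent is optimal. Random gating is therefore safe when $R\le9$, and on homogeneous networks it can cause exponential growth as soon as $R>9$. We also compute the growth rate on every homogeneous network. Rare resets destabilize the chain and the square lattice, but damp the cubic lattice. On a connected free network of $n\ge2$ objects, resets of small rate $\gamma$ make errors grow almost surely, at rate $\frac n2\gamma\log(1/\gamma)+O(\gamma)$.

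## 1 Introduction

Autoregressive simulators inherit their own errors. HamiFormer (Huang et al., 2026) limits this inheritance with two experts. Its Parallel Local Affine Scan (PLAS) advances the state by an affine symplectic map. A router then blends the result with a diffusion prediction, using one position gate and one momentum gate per object. The authors call this a *soft reset*, and they use randomly gated rollouts during training. Their error bound contains a response constant $C_D(L)$, whose growth with the window length $L$ is not estimated.

It is tempting to expect that constant to stay bounded, because the dynamics are conservative and all gates lie in $[0,1]$. Two balls joined by a stiff spring show the difficulty. Suppose that both carry the same position error. Correcting one ball stretches the spring and excites a fast vibration. Correcting one momentum later converts part of that vibration into a common drift. The drift can rebuild a position error larger than the original one.

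We determine when this mechanism defeats the damping. The deciding quantity is the **visit number**, which compares the stiffness felt by an object when the others are held fixed with the stiffness felt when they relax. Its critical value is nine. For the associated random walk, this is a return probability of $8/9$.

The paper makes three contributions:

- We prove a contraction bound for arbitrary pinned networks and arbitrary gate distributions, and show that its exponent is optimal. Below the threshold it gives an error bound that is uniform in the window length.
- We find the exact mean-square growth rate on homogeneous networks in the small-step limit. The rate is the root of one explicit scalar equation.
- We prove almost-sure instability of free networks, with the exact leading term. We also show that constant gates cannot cause exponential growth, whereas scheduled gates can do so on every coupled network.

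## 2 Related Work

**Multiplicative noise and mean-square stability.** For a given linear system and noise covariance, mean-square stability is decided by the spectral radius of a loop-gain operator (Bamieh and Filo, 2018). We use that operator in the proof of Theorem 4. The closest earlier work is by Allegra et al. (2016), who found dimension-dependent stability transitions for lattice control algorithms under multiplicative noise. Zuo et al. (2026) derive an exact second-moment recursion for random update masks on a periodic scalar lattice. The role of dimension and the reduction to second moments are thus known. In our problem the multipliers lie in $[0,1]$ and are the only source of damping. Theorem 1 covers all their distributions at once, needs no translation invariance, and has a universal sharp threshold.

**Resetting and local damping.** Resetting can bound the energy of a single noisy oscillator (Mandrysz and Dybiec, 2020), and resetting a subsystem can synchronize a network (Paramero-Arias and Riascos, 2026). Xiao et al. (2026) show that fixed local damping can amplify individual response channels while the global oscillation energy decreases. Here the total error grows exponentially, although no reset ever enlarges a coordinate.

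**Feedback in learned simulators.** Proposition 1 of Huang et al. (2026) bounds the error on a finite window in terms of the realized gates. Our results are consistent with it. They determine how the underlying response behaves on long windows for quadratic mechanical Hamiltonians.

## 3 Gated Hamiltonian Propagation

### 3.1 States, experts, and the error recursion

Consider $n$ objects with displacements in $\mathbb R^d$. Rescaling by the masses commutes with the gates, so we take

$$H(q,p)=\tfrac12|p|^2+\tfrac12q^\top Kq,\qquad K\succeq0,\qquad F=\begin{bmatrix}0&I\\-K&0\end{bmatrix}.$$

The network is *pinned* if $K\succ0$. The Hamiltonian expert $A$ is either the exact flow or the PLAS map, which for quadratic $H$ does not depend on its anchor:

$$A_{\rm flow}=e^{hF},\qquad A_{\rm PLAS}=\begin{bmatrix}I-h^2K&hI\\-hK&I\end{bmatrix}.$$

We measure errors against an orbit of $A$. The Hamiltonian expert then makes no error of its own and needs no residual. If $\delta_k$ is the diffusion expert's error, the mixed state has error

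$$e_k=G_kAe_{k-1}+(I-G_k)\delta_k. \tag{1}$$

The diagonal matrix $G_k$ multiplies the position and momentum of object $i$ by $g^q_{k,i},g^p_{k,i}\in[0,1]$. Unless stated otherwise, we follow the inherited error by setting $\delta_k=0$. We write $\Sigma_k=\mathbb E\,e_ke_k^\top$.

### 3.2 Random gates and the visit number

*Random gates* are pairs $(g^q_{k,i},g^p_{k,i})$ that are independent across $(k,i)$ and independent of $e_0$. Their law on $[0,1]^2$ may depend on $k$, but not on $i$. A *hard reset* of probability $\varepsilon$ sets each gate to $0$ with probability $\varepsilon$ and to $1$ otherwise. The two gates of an object are then either equal (*tied*) or independent (*split*).

For a pinned network, let $K_{ii}$ denote the $d\times d$ block of object $i$, and let $\rho$ denote spectral radius. Define

$$R_i=\rho\big(K_{ii}(K^{-1})_{ii}\big),\qquad R=\max_iR_i.$$

These numbers do not depend on the masses. For scalar springs, let a walk leave each object along a spring chosen in proportion to its stiffness, and stop when it reaches a wall. Then $R_i$ is the expected number of visits to $i$ by the walk started at $i$, counting the start.

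With $\Omega=K^{1/2}$ and $M=\operatorname{diag}(\Omega,\Omega^{-1})$, put

$$|e|_M^2=e^\top Me,\qquad \|\Sigma\|_*=\|M^{1/2}\Sigma M^{1/2}\|_{\rm F}.$$

The first quantity is twice the total action of the normal modes. The exact flow preserves both.

### 3.3 Theoretical properties

We treat general pinned networks first, then homogeneous and free networks, and finally nonrandom gates. Appendix A contains all proofs.

**Theorem 1 (Nine-visit bound).** Let $K\succ0$ and $\theta=(3-\sqrt R)/2$. If the random gates at step $k$ have means $\mu_q,\mu_p>0$, then

$$\|\Sigma_k\|_*\le\eta_k\|\Sigma_{k-1}\|_*,\qquad \eta_k=\zeta\max\{\mu_q^\theta,\mu_p^\theta\}. \tag{2}$$

Here $\zeta=1$ for the exact flow and $\zeta=e^{h^2\|K\|}$ for PLAS. In particular, if $R\le9$, random gating of the exact flow never increases $\|\Sigma_k\|_*$, at any step size.

**Corollary 2 (Window-independent error bound).** Suppose that $\eta_k\le\eta<1$ for all $k$. If $\delta_k=0$ and $\Sigma_0\preceq M^{-1}$, then $\mathbb E|e_k|_M^2/(2nd)\le\eta^k$. If instead $e_0=0$ and the sequence $(\delta_k)$ is independent of the gates, then

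$$\sup_k\mathbb E|e_k|_M^2\le\frac{\sqrt{2nd}}{(1-\sqrt\eta)^2}\,\sup_j\mathbb E|(I-G_j)\delta_j|_M^2 .$$

**Theorem 3 (Instability above nine).** Let $d=1$, let $K\succ0$ have constant diagonal, and put $\bar R=\frac1n\sum_iR_i$. Apply tied or split hard resets of probability $\varepsilon$ to the exact flow, with $h\|\Omega\|<\pi$ and $\Sigma_0\succ0$. As $\varepsilon\to0$,

$$\lim_{k\to\infty}\big(\mathbb E|e_k|^2\big)^{1/k}\ \ge\ 1+\frac{\sqrt{\bar R}-3}{2}\,\varepsilon-o(\varepsilon). \tag{3}$$

If $\bar R>9$, the limit also exceeds $1$ for PLAS with $\varepsilon=\gamma h$, for each sufficiently small $\gamma>0$ and all sufficiently small $h$.

When the $R_i$ are equal, (2) and (3) agree to first order. Two identical coupled oscillators realize every $R\ge1$, so the exponent $\theta$ is optimal for every $R$.

A network is *homogeneous* if $d=1$ and $K\ne0$ is a bounded positive semidefinite operator that commutes with a transitive group of permutations of the objects. There may be countably many objects. Fix an object $o$ and define

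$$\kappa=K_{oo},\qquad \Gamma(m)=\big((K+mI)^{-1}\big)_{oo},\qquad R=\kappa\,\Gamma(0+)\in[1,\infty].$$

**Theorem 4 (Exact growth rate).** On a homogeneous network, suppose that both gates satisfy $\mathbb E(1-g)=ah$ and $\mathbb E(1-g)^2=bh>0$, and that $\mathbb E(1-g^q)(1-g^p)=ch$. Then

$$\Psi(s):=\frac{\kappa b^2+\frac14bs^2(4s-3b)+cs(s-b)^2}{(2s-b)^2}\;\Gamma(s^2/4)=1 \tag{4}$$

has exactly one root $s_*\ge b$. Put $\Lambda=s_*-2a$. For either expert, $\Sigma_0=I$, and all sufficiently small $h$, the error $(q_o,p_o)$ at step $k$ satisfies

$$C^{-1}e^{(\Lambda-Ch)kh}\le\mathbb E(q_o^2+p_o^2)\le Ce^{(\Lambda+Ch)kh},$$

where $C$ depends only on $K,a,b,c$. Moreover, $\Lambda<0$ for every such gate law if and only if $R\le9$.

Mean-square growth can be caused by rare trajectories. For free networks, we show that growth occurs on almost every trajectory.

**Theorem 5 (Almost-sure growth on free networks).** Let $d=1$ and $n\ge2$, and let $\ker K$ be spanned by a vector with no zero entry. Fix $g\in[0,1)$ and run the exact flow in continuous time. Multiply each pair $(q_i,p_i)$, or each single coordinate, by $g$ at independent Poisson times of rate $\gamma$. The error propagator $\Phi_t$ satisfies, almost surely,

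$$\lim_{t\to\infty}\frac1t\log\|\Phi_t\|=\frac n2\,\gamma\log\frac1\gamma+O(\gamma)\qquad(\gamma\to0). \tag{5}$$

The implied constant depends only on $K$ and $g$.

The hypothesis holds for every connected scalar spring network without walls. The leading term does not depend on the springs, the masses, or the softness of the gate.

**Proposition 6 (Constant and scheduled gates).** Consider a finite network.

1. If $h^2\|K\|\le2$, then $\rho(GA_{\rm PLAS})\le1$ for every gate matrix $G$.
2. If $K_{ij}\ne0$ for some $i\ne j$, then for either expert and all sufficiently small $h$, some periodic schedule of gates in $\{0,1\}$ produces exponential growth.

## 4 Examples

### 4.1 Pinned networks

Table 1 applies Theorems 1 and 3. A chain of unit springs with clamped ends has $R_i=2i(n+1-i)/(n+1)$, so $\bar R=(n+2)/3$. The walk on $\mathbb Z^3$ makes $1.516\ldots$ expected visits to its starting point (Watson, 1939), and adding walls can only lower this number.

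**Table 1.** Random gating of the exact flow. Both gates have mean $\mu$.

| Network | Visit number | Conclusion |
|---|---|---|
| Uncoupled oscillators | $R=1$ | $\eta_k=\mu$ |
| Any finite clamped part of $\mathbb Z^3$, unit springs, any masses | $R<1.52$ | $\eta_k\le\mu^{0.88}$ |
| Clamped chain, $n\le17$, any masses | $R\le9$ | No gate law amplifies |
| Clamped chain, $n\ge26$, equal masses | $\bar R>9$ | Rare resets amplify exponentially |
| Two identical coupled oscillators, frequency ratio $r\ge1$ | $R=(r+1/r)^2/4$ | All laws are safe exactly when $r\le3+2\sqrt2$ |

### 4.2 Infinite lattices

Hard resets of rate $\gamma$ have $a=b=\gamma$, with $c=0$ when split and $c=\gamma$ when tied. By Appendix A.3, $\Lambda>0$ exactly when $\Psi(2\gamma)>1$. This condition reads

$$(\kappa+5\gamma^2)\,\Gamma(\gamma^2)>9\quad\text{(split)},\qquad(\kappa+7\gamma^2)\,\Gamma(\gamma^2)>9\quad\text{(tied)}.$$

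The unit chain has $\Gamma(m)=(m^2+4m)^{-1/2}$. Split resets therefore destabilize it exactly when $\gamma^2<(27\sqrt2-38)/14$, that is, when $\gamma<0.1145\ldots$

For unit springs and masses on $\mathbb Z^\nu$, Appendix A.3 also gives, as $\gamma\to0$,

$$\Lambda\sim\begin{cases}2^{-1/3}\gamma^{2/3},&\nu=1,\\[2pt] \gamma\sqrt{\log(1/\gamma)/(2\pi)},&\nu=2,\\[2pt] -\tfrac12(3-\sqrt R)\,\gamma,&\nu\ge3.\end{cases} \tag{6}$$

Among these lattices, instability occurs exactly in the dimensions where the random walk is recurrent.

### 4.3 Gate design

For a pinned network, the exact flow conserves both $|p|^2+q^\top Kq$ and $|q|^2+p^\top K^{-1}p$. Momentum gates cannot increase the first quantity, and position gates cannot increase the second. A single scalar gate increases neither. Each of these three designs is therefore safe under every schedule.

Between collisions, the HamiBalls-1 system of Huang et al. has $R=1$. HamiBalls-2 contains free spring clusters, which have the translation modes behind Theorem 5.

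## 5 Conclusion

Shrinking every coordinate of an error does not suffice to stabilize a Hamiltonian rollout. Constant gates cannot cause exponential growth, and scheduled gates can exploit any coupling. Random gates lie between these cases, with a sharp threshold at nine visits.

The analysis concerns linear dynamics, and the random gates do not depend on the state. It makes no claim about the accuracy of a trained router. For inhomogeneous networks, a gap remains between Theorem 1 and Theorem 3, as the chains of 18 to 25 objects illustrate.

# Supplementary Material

## A Proofs and Their Scope

### A.1 Contraction below nine visits

Let $\mathcal P$ act on $nd\times nd$ matrices by keeping the diagonal object blocks and setting the other blocks to zero.

**Lemma A.1 (Weighted pinching).** For all $\sigma,\sigma'\in\{-1,1\}$ and all $X$,

$$\|\Omega^{\sigma/2}\,\mathcal P(X)\,\Omega^{\sigma'/2}\|_{\rm F}\le\sqrt R\,\|\Omega^{\sigma/2}X\Omega^{\sigma'/2}\|_{\rm F}.$$

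*Proof.* Let $P_i$ be the orthogonal projector onto object $i$, so that $\mathcal P(X)=\sum_iP_iXP_i$. We have

$$\|\Omega P_i\Omega^{-1}\|^2=\rho(\Omega^{-1}P_iKP_i\Omega^{-1})=R_i.$$

The transpose $\Omega^{-1}P_i\Omega$ has the same norm. Both are nonzero idempotents, so $R_i\ge1$. Summing over block columns gives

$$\|\Omega^\sigma\mathcal P(X)\|_{\rm F}^2=\sum_i\|(\Omega^\sigma P_i\Omega^{-\sigma})\,\Omega^\sigma XP_i\|_{\rm F}^2\le R\,\|\Omega^\sigma X\|_{\rm F}^2.$$

Transposition gives the corresponding bound with a weight on the right.

We interpolate between these bounds by the standard argument for the inequality of Heinz (1951). The maps $S_0X=\Omega^\sigma X$ and $S_1X=X\Omega^{\sigma'}$ commute and are positive definite for the Frobenius inner product. Put

$$B=(S_0S_1)^{1/2}\,\mathcal P\,(S_0S_1)^{-1/2},\qquad Q=(S_0S_1^{-1})^{1/2}.$$

We have just shown that $QBQ^{-1}=S_0\mathcal PS_0^{-1}$ and $Q^{-1}BQ=S_1\mathcal PS_1^{-1}$ have norm at most $\sqrt R$. Hence

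$$\|B\|^2=\rho(QB^*BQ^{-1})=\rho\big((Q^{-1}BQ)^*(QBQ^{-1})\big)\le R.\qquad\square$$

**Lemma A.2 (One gate).** Let $P$ be an idempotent on a finite-dimensional Hilbert space, with $\|P\|\le\sqrt R$ and $R\ge1$. Let $g_1,g_2\in[0,1]$ be random variables with positive means $\mu_1,\mu_2$, and put $\mu=\sqrt{\mu_1\mu_2}$. Then

$$\|\mu^2I+\operatorname{Cov}(g_1,g_2)P\|\le\mu^{(3-\sqrt R)/2}.$$

*Proof.* Write $\beta=\operatorname{Cov}(g_1,g_2)$. Since $\mathbb Eg_j^2\le\mu_j$, Cauchy–Schwarz gives

$$0\le\mu^2+\beta=\mathbb Eg_1g_2\le\mu,\qquad|\beta|\le\mu\sqrt{(1-\mu_1)(1-\mu_2)}\le\mu(1-\mu).$$

Relative to its range and the orthogonal complement, $P=\begin{bmatrix}I&W\\0&0\end{bmatrix}$ with $\|W\|^2\le R-1$. The required norm is therefore at most the norm of

$$\begin{bmatrix}\mu&\mu(1-\mu)\sqrt{R-1}\\0&\mu^2\end{bmatrix}.$$

The singular values of this matrix have product $\mu^3$ and difference $\mu(1-\mu)\sqrt R$. Write them as $\mu^{3/2}e^{\pm u}$ with $u\ge0$, and write $\mu=e^{-t}$. Then

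$$\sinh u=\sqrt R\,\sinh(t/2)\le\sinh(\sqrt R\,t/2).$$

Thus $e^u\le\mu^{-\sqrt R/2}$. $\square$

*Proof of Theorem 1.* For a normal mode of frequency $\omega$, use the coordinates $(\sqrt\omega\,q,\ p/\sqrt\omega)$. The exact flow is a rotation. With $x=h\omega$, the PLAS map is $\begin{bmatrix}1-x^2&x\\-x&1\end{bmatrix}$. Its singular values have product $1$ and difference $x^2$, so the larger is at most $e^{x^2/2}$. In both cases, $\|A\Sigma A^\top\|_*\le\zeta\|\Sigma\|_*$.

Let $X$ be one of the blocks $qq,qp,pq,pp$ of $A\Sigma_{k-1}A^\top$. Let $g_1,g_2$ be the gates of one object that act on its rows and columns. Independence across objects shows that gating replaces $X$ by

$$\mu_1\mu_2X+\operatorname{Cov}(g_1,g_2)\,\mathcal P(X). \tag{A.1}$$

The quantity $\|\Sigma\|_*^2$ is the sum of the four squared block norms in Lemma A.1. Apply Lemma A.2 to each block. The values of $\mu$ that occur are $\mu_q$, $\mu_p$, and their geometric mean, which proves (2). $\square$

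*Proof of Corollary 2.* For a random vector $e$ with second moment $\Sigma$, we have $\mathbb E|e|_M^2=\operatorname{tr}(M\Sigma)$, and hence

$$\|\Sigma\|_*\le\mathbb E|e|_M^2\le\sqrt{2nd}\,\|\Sigma\|_*.$$

The first claim follows because $\Sigma_0\preceq M^{-1}$ implies $\|\Sigma_0\|_*\le\sqrt{2nd}$.

For the second claim, expand (1) as a sum over the injections $(I-G_j)\delta_j$. Each injection is independent of the later gates. By Theorem 1, its contribution at step $k$ has mean squared $M$-norm at most $\sqrt{2nd}\,\eta^{k-j}\,\mathbb E|(I-G_j)\delta_j|_M^2$. Minkowski's inequality and the geometric series finish the proof. $\square$

**Nonseparable Hamiltonians.** If $g^q=g^p$, the proof applies to any deterministic matrices $A_k$ that do not increase a common norm $|\cdot|_M$. Use Lemma A.1 with $M$ in place of $\Omega$, with $\sigma=\sigma'=1$, and with $2d\times2d$ object blocks. Then (2) holds with $\zeta=1$ and $R=\max_i\rho\big((M^2)_{ii}(M^{-2})_{ii}\big)$. This covers the exact flow of every positive definite quadratic Hamiltonian.

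### A.2 Instability above nine visits

*Proof of Theorem 3.* Give the symmetric matrices the inner product of $\|\cdot\|_*$. The map $\mathcal U\Sigma=e^{hF}\Sigma e^{hF^\top}$ is then orthogonal. By (A.1), one step acts on second moments by

$$\mathcal T_\varepsilon=\big(I+\varepsilon(\mathcal D-2I)+O(\varepsilon^2)\big)\,\mathcal U.$$

Here $\mathcal D$ applies $\mathcal P$ to the $qq$ and $pp$ blocks. On the mixed blocks it applies $\mathcal P$ for tied resets and is zero for split resets.

The map $\mathcal T_\varepsilon$ preserves the semidefinite order, and every symmetric matrix lies between two multiples of $\Sigma_0$. The limit in (3) therefore equals $\rho(\mathcal T_\varepsilon)$.

Let $\Pi$ be the orthogonal projector onto $\mathcal E=\ker(\mathcal U-I)$. The eigenvalue $1$ of $\mathcal U$ is semisimple. First-order perturbation theory (Kato, 1966, §II.2.3) gives an eigenvalue $1+\varepsilon(\chi-2)+o(\varepsilon)$ of $\mathcal T_\varepsilon$ for each eigenvalue $\chi$ of $\Pi\mathcal D|_{\mathcal E}$. It remains to find such a $\chi$ with $\chi\ge(1+\sqrt{\bar R})/2$.

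The vector $\psi=\Omega^{1/2}q+\mathrm i\,\Omega^{-1/2}p$ evolves by $e^{-\mathrm ih\Omega}$. In the mode basis, the entries of $\mathbb E\psi\psi^\top$ are multiplied by $e^{-\mathrm ih(\omega+\omega')}\ne1$. Those of $\mathbb E\psi\psi^*$ are multiplied by $e^{-\mathrm ih(\omega-\omega')}$, which equals $1$ only when $\omega=\omega'$. Hence $\mathcal E$ consists of the matrices

$$\Sigma(Z,Y)=\begin{bmatrix}\Omega^{-1}Z&Y\\-Y&\Omega Z\end{bmatrix},$$

where $Z$ is symmetric, $Y$ is antisymmetric, and both commute with $\Omega$. Since $Y$ has zero diagonal,

$$\langle\Sigma(Z',Y'),\mathcal D\Sigma(Z,Y)\rangle_*=\sum_i\Big[(\Omega Z')_{ii}(\Omega^{-1}Z)_{ii}+(\Omega^{-1}Z')_{ii}(\Omega Z)_{ii}\Big].$$

This form is symmetric, so the largest $\chi$ is at least any Rayleigh quotient.

Let $\kappa=K_{ii}$ and $\bar\Gamma=\frac1n\operatorname{tr}K^{-1}$, so that $\bar R=\kappa\bar\Gamma$. Take $Y=0$ and $Z=t\Omega^{-1}+t^{-1}\Omega$ with $t^4=\kappa/\bar\Gamma$. Since $\|\Sigma(Z,0)\|_*^2=2\|Z\|_{\rm F}^2$, the quotient equals

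$$\frac{(t\bar\Gamma+t^{-1})(t+\kappa t^{-1})}{t^2\bar\Gamma+2+\kappa t^{-2}}=\frac{(1+\sqrt{\bar R})^2}{2+2\sqrt{\bar R}}=\frac{1+\sqrt{\bar R}}2.$$

This proves (3).

For PLAS with $\varepsilon=\gamma h$, the one-step map is $I+h\mathcal L+O(h^2)$, where

$$\mathcal L\Sigma=F\Sigma+\Sigma F^\top+\gamma(\mathcal D-2I)\Sigma.$$

At $\gamma=0$, this operator is skew-adjoint with kernel $\mathcal E$. The same perturbation result gives an eigenvalue $\gamma(\chi-2)+o(\gamma)$. If $\bar R>9$, its real part is positive for small $\gamma$. By continuity of eigenvalues, the one-step map then has spectral radius above $1$ for small $h$. $\square$

### A.3 Exact rates on homogeneous networks

Write $\langle f\rangle=f(K)_{oo}$. This is integration against a probability measure in $\lambda\in[0,\|K\|]$, with mean $\kappa>0$. By homogeneity, every diagonal entry of $f(K)$ equals $\langle f\rangle$. On an infinite network, the $\Sigma_k$ are bounded operators and the coordinate sums in (1) converge in mean square. Since the gates lie in $[0,1]$, we have $0\le c\le b\le a$. Throughout, $m=s^2/4$.

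*Proof of Theorem 4.*

**Step 1: the root is unique.** Rewrite (4) as

$$\Psi(s)=\frac{\kappa b^2\,\Gamma(m)}{(2s-b)^2}+m\Gamma(m)\varphi(s),\qquad\varphi(s)=1-\Big(1-\frac cs\Big)\Big(\frac{2s-2b}{2s-b}\Big)^2. \tag{A.2}$$

On $[b,\infty)$, the function $\varphi$ decreases from $1$ to $0$. Jensen's inequality gives $\Psi(b)=(\kappa+m)\Gamma(m)\ge1$. Since $m\Gamma(m)\le1$, we have $\Psi(s)\to0$ as $s\to\infty$. A root therefore exists.

Jensen's inequality also gives

$$s\frac{d}{ds}\Gamma(m)=-2m\langle(\lambda+m)^{-2}\rangle\le-2m\Gamma(m)^2.$$

At any root, differentiating (A.2) now yields

$$s\Psi'(s)<-2m\Gamma(m)\,\Psi(s)+2m\Gamma(m)\,\varphi(s)\le0.$$

So the root $s_*$ is unique, with $\Psi>1$ on $[b,s_*)$ and $\Psi<1$ on $(s_*,\infty)$.

**Step 2: the loop gain.** Let $F_\lambda=\begin{bmatrix}0&1\\-\lambda&0\end{bmatrix}$. For $s\ge b$ and $N=\begin{bmatrix}n_1&n_2\\n_2&n_3\end{bmatrix}$, define

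$$S_\lambda=\int_0^\infty e^{-st}e^{tF_\lambda}Ne^{tF_\lambda^\top}dt=\begin{bmatrix}x&y\\y&z\end{bmatrix},\qquad T_sN=\begin{bmatrix}b\langle x\rangle&c\langle y\rangle\\c\langle y\rangle&b\langle z\rangle\end{bmatrix}.$$

We claim that $T_s$ has eigenvalue $1$ exactly when $\Psi(s)=1$. The identity $sS_\lambda-F_\lambda S_\lambda-S_\lambda F_\lambda^\top=N$ reads

$$sx-2y=n_1,\qquad sy-z+\lambda x=n_2,\qquad sz+2\lambda y=n_3.$$

With $\xi=mn_1+sn_2+n_3$, it gives $y=\frac{\xi}{4(\lambda+m)}-\frac{n_1}4$. Writing $\Gamma=\Gamma(m)$ and averaging, we obtain

$$\langle x\rangle=\frac{n_1+\xi\Gamma}{2s},\qquad\langle y\rangle=\frac{\xi\Gamma-n_1}4,\qquad\langle z\rangle=\frac{2n_3+\kappa n_1-\xi+m\xi\Gamma}{2s}.$$

The equation $T_sN=N$ is therefore equivalent to

$$\begin{aligned}b\,\xi\,\Gamma&=(2s-b)n_1,\\ 2b\,n_2&=c(s-b)n_1,\\ (2s-b)n_3&=\big(b\kappa+2m(s-b)\big)n_1-bs\,n_2.\end{aligned}$$

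The last two equations determine $n_2$ and $n_3$ from $n_1$, and they give

$$b(2s-b)\,\xi=\big[\kappa b^2+bm(4s-3b)+cs(s-b)^2\big]n_1.$$

The first equation then becomes $\Psi(s)n_1=n_1$, which proves the claim.

**Step 3: a positive eigenvector.** The map $T_s$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for that cone (Bamieh and Filo, 2018, Theorem 2.3), $\rho(T_s)$ is an eigenvalue with a nonzero eigenvector $N\succeq0$.

The function $\rho(T_s)$ is continuous, is at least $1$ at $s_*$, and tends to $0$ as $s\to\infty$. It thus equals $1$ at some $s\ge s_*$. Steps 1 and 2 force $s=s_*$.

Let $N\succeq0$ be the corresponding eigenvector. For $\lambda>0$, the matrix $F_\lambda$ has no real eigenvector, so $S_\lambda\succ0$. Since $\kappa>0$ and $0\le c\le b$, it follows that $N=T_{s_*}N\succ0$. Hence $S_\lambda\succ0$ on the whole compact interval $[0,\|K\|]$. Substituting $K$ for $\lambda$ in $S_\lambda$ gives an operator $\Sigma_*$ with $C^{-1}I\preceq\Sigma_*\preceq CI$.

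**Step 4: comparison.** By (A.1), the one-step map for either expert is $\mathcal T_h=I+h\mathcal L+O(h^2)$ in operator norm, where

$$\mathcal L\Sigma=F\Sigma+\Sigma F^\top-2a\Sigma+\begin{bmatrix}b\,\mathcal P\Sigma_{qq}&c\,\mathcal P\Sigma_{qp}\\c\,\mathcal P\Sigma_{pq}&b\,\mathcal P\Sigma_{pp}\end{bmatrix}.$$

For $\Sigma=\Sigma_*$, the last term equals $N\otimes I=s_*\Sigma_*-F\Sigma_*-\Sigma_*F^\top$. Thus $\mathcal L\Sigma_*=\Lambda\Sigma_*$, and

$$(1+h\Lambda-Ch^2)\Sigma_*\preceq\mathcal T_h\Sigma_*\preceq(1+h\Lambda+Ch^2)\Sigma_*.$$

The map $\mathcal T_h$ preserves order. Iterating, and comparing $\Sigma_0=I$ with $\Sigma_*$, gives the two-sided bound.

**Step 5: the threshold.** Suppose that $R\le9$, and put $\Gamma_0=\Gamma(0+)$. The quantity $1/(\lambda+b^2)$ is a concave function of $1/\lambda$, so $\Gamma(b^2)\le\Gamma_0/(1+b^2\Gamma_0)$. Using $c\le b$, we find

$$9\Psi(2b)\le(\kappa+7b^2)\,\Gamma(b^2)\le\frac{R+7b^2\Gamma_0}{1+b^2\Gamma_0}<9.$$

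Hence $s_*<2b\le2a$, and $\Lambda<0$.

Suppose instead that $R>9$. Hard resets of small rate $\gamma$ give $9\Psi(2\gamma)\ge\kappa\Gamma(\gamma^2)>9$, and so $\Lambda>0$. $\square$

**Lattice asymptotics.** Take $a=b=\gamma\to0$ on $\mathbb Z^\nu$, where $\kappa=2\nu$. For each fixed $s>0$ we have $\Psi(s)\to0$, so $s_*\to0$. The spectral measure has no atom at zero, so $m\Gamma(m)\to0$ as $m\to0$. Equation (A.2) then gives

$$(2s_*/\gamma-1)^2\sim\kappa\,\Gamma(s_*^2/4).$$

The Fourier formula

$$\Gamma(m)=\int_{[-\pi,\pi]^\nu}\Big(m+\sum_j(2-2\cos x_j)\Big)^{-1}\frac{dx}{(2\pi)^\nu}$$

yields $\Gamma(m)\sim1/(2\sqrt m)$ for $\nu=1$ and $\Gamma(m)\sim\log(1/m)/(4\pi)$ for $\nu=2$. For $\nu\ge3$, it yields $\kappa\Gamma(m)\to R<1.52$. Substitution proves (6).

### A.4 Almost-sure growth on free networks

Constants $C$ in this subsection depend only on $K$ and $g$. Let $v$ be a unit vector spanning $\ker K$, and put $u=(v,0)$ and $w=(0,v)$. Let $\epsilon\le1$ be the total event rate. It equals $n\gamma$ when pairs are gated and $2n\gamma$ when single coordinates are gated.

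For each positive eigenvalue $\omega^2$ of $K$, let $\Pi_\omega$ be its spectral projector. Then

$$e^{tF}=E_0+(\epsilon t)E_*+\sum_{\omega>0}\big(e^{\mathrm i\omega t}E_\omega+e^{-\mathrm i\omega t}E_{-\omega}\big), \tag{A.3}$$

where

$$E_0=uu^\top+ww^\top,\qquad E_*=\epsilon^{-1}uw^\top,\qquad E_{\pm\omega}=\frac12\begin{bmatrix}\Pi_\omega&\mp\mathrm i\,\Pi_\omega/\omega\\\pm\mathrm i\,\omega\Pi_\omega&\Pi_\omega\end{bmatrix}.$$

Only $E_*$ is large. The proof counts how often it can occur in a nonzero product, and the next lemma rules out cancellation between products.

**Lemma A.3 (No systematic cancellation).** Let $t$ be exponential with rate $\epsilon\le1$, and let $f(t)=c_0+c_*\epsilon t+\sum_{\pm\omega}c_{\pm\omega}e^{\pm\mathrm i\omega t}$ have complex coefficients. Then

$$\mathbb E\log|f(t)|\ge\log\max_j|c_j|-C.$$

*Proof.* The functions $1,x,e^{\pm\mathrm i\omega x}$ span the solution space of a fixed linear differential equation, of some order $r$. Consider a combination $\phi$ whose largest coefficient has modulus $1$. By compactness, at each $x\in[0,1]$ some derivative of order below $r$ has modulus at least $1/C$. All derivatives through order $r$ are bounded by $C$. We can therefore split $[0,1]$ into boundedly many intervals, on each of which the real or imaginary part of one such derivative stays away from zero.

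The sublevel form of van der Corput's lemma states that a real function with $|\phi^{(j)}|\ge\alpha$ on an interval, $j\ge1$, satisfies $|\{|\phi|\le\delta\}|\le C_j(\delta/\alpha)^{1/j}$ (see Carbery et al., 1999). Hence $|\{x\in[0,1]:|\phi(x)|\le\delta\}|\le C\delta^{1/r}$ for $\delta\le1$. The negative part of $\log|\phi|$ therefore has integral at most $C$.

Write $t=t_0+x$ with $t_0=\lfloor t\rfloor$. Given $t_0$, the variable $x$ has density at most $2$ on $[0,1)$. Apply the preceding bound to $x\mapsto f(t_0+x)$:

$$\mathbb E\big[\log|f(t)|\ \big|\ t_0\big]\ge\log\max\Big\{|c_0+c_*\epsilon t_0|,\ \epsilon|c_*|,\ \max_{\pm\omega}|c_{\pm\omega}|\Big\}-C.$$

This handles the oscillatory coefficients. The maximum is also at least $\frac12|c_0+c_*\tau|$, where $\tau=\epsilon t$ is a standard exponential variable. It remains to show that $\mathbb E\log|c_0+c_*\tau|\ge\log\max\{|c_0|,|c_*|\}-C$.

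If $|c_0|\le|c_*|$, this holds because $\tau$ has bounded density. If $|c_0|>|c_*|>0$, use $|c_0+c_*\tau|\ge|c_0|\,|1-\tau'|$ with $\tau'=|c_*/c_0|\,\tau$. The density of $\tau'$ is at most $1$ on $[\frac12,\infty)$, which gives the bound. The case $c_*=0$ is immediate. $\square$

*Proof of Theorem 5.* Let $G_1,G_2,\ldots$ be the gate matrices of the successive events, and let $t_l$ be the waiting time after event $l$. These are all independent. Put

$$W_L=e^{t_LF}G_L\cdots e^{t_1F}G_1.$$

For independent identically distributed factors with integrable $\log^+$ norm, $L^{-1}\log\|W_L\|$ converges almost surely to $\lim L^{-1}\mathbb E\log\|W_L\|$ (Furstenberg and Kesten, 1960). Events occur at rate $\epsilon$, and $\|e^{\pm tF}\|\le C(1+t)$. The limit in (5) is therefore $\epsilon\lim L^{-1}\mathbb E\log\|W_L\|$.

Call $(l,l+1)$ a *relay* if event $l$ gates a position and event $l+1$ gates a momentum. Let $r_L$ be the largest number of disjoint relays among the first $L$ events. When pairs are gated, $r_L=\lfloor L/2\rfloor$. When single coordinates are gated, relays cannot overlap, and $\mathbb Er_L=(L-1)/4$. In both cases,

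$$\epsilon\,\mathbb Er_L/L\longrightarrow n\gamma/2. \tag{A.4}$$

Condition on the gates. Use (A.3) to expand $W_L$ into words $E_{j_L}G_L\cdots E_{j_1}G_1$.

**Upper bound.** We claim that in a nonzero word, the events between two consecutive factors $E_*$ contain a relay. Suppose that they do not. Among these events, no position event then precedes a momentum event. So there is an event $l$ such that all earlier events fix $u$ and all later events fix $w^\top$.

The matrix $E_0$ fixes $u$ and $w^\top$, while $E_{\pm\omega}$ annihilates both. The scalar between the two factors $E_*$ is therefore a multiple of $w^\top G_lu=0$. This proves the claim.

A nonzero word thus contains at most $r_L+1$ factors $E_*$. Summing over all words gives

$$\|W_L\|\le C^L\epsilon^{-(r_L+1)}\prod_{l=1}^L(1+\epsilon t_l). \tag{A.5}$$

**Lower bound.** Choose $r_L$ disjoint relays. Suppose that the chosen relay $(l,l+1)$ acts on objects $i$ and $i'$. Every entry of $\sum_{\omega>0}\Pi_\omega=I-vv^\top$ is nonzero, so $(\Pi_\omega)_{i'i}\ne0$ for some $\omega>0$. Set $j_l=\omega$ and $j_{l+1}=*$. Direct multiplication gives

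$$E_*G_{l+1}E_\omega G_l\,u=\epsilon^{-1}(1-g)^2\,v_iv_{i'}\,\frac{\mathrm i\omega}2\,(\Pi_\omega)_{i'i}\;u.$$

At every other event set $j_l=0$. Then $E_0G_lu=(u^\top G_lu)\,u$, and $u^\top G_lu\ge1-\max_iv_i^2>0$. The coefficient of this word in $u^\top W_Lu$ therefore has modulus at least $C^{-L}\epsilon^{-r_L}$.

We extract this coefficient one variable at a time, as Mahler (1962) does for polynomials. As a function of $t_1$, the scalar $u^\top W_Lu$ has the form in Lemma A.3. Its expected log modulus is at least that of its $j_1$ coefficient, minus $C$. That coefficient has the same form as a function of $t_2$, and so on. After $L$ applications,

$$\mathbb E\big[\log\|W_L\|\ \big|\ G_1,\ldots,G_L\big]\ge r_L\log(1/\epsilon)-CL. \tag{A.6}$$

Since $\log(1/\epsilon)=\log(1/\gamma)+O(1)$, combining (A.4), (A.5), and (A.6) proves (5). $\square$

### A.5 Constant and scheduled gates

*Proof of Proposition 6, part 1.* By continuity, we may assume that $G=\operatorname{diag}(G_q,G_p)$ has its diagonal entries in $(0,1)$. Let $(q,p)$ be an eigenvector with eigenvalue $z$, and suppose that $|z|>1$. With $P=p-hKq$, the eigenvalue equations are

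$$zq=G_q(q+hP),\qquad zp=G_pP.$$

If $q=0$, then $P=p=0$. We may therefore normalize $|q|=1$. Eliminating $p$ and $P$ shows that $z$ is a root of the real quadratic

$$f(z)=q^*\big[(zI-G_p)(zG_q^{-1}-I)+zh^2K\big]q.$$

Its leading coefficient exceeds $1$, and its constant term lies in $(0,1)$. Also $f(1)>0$ and $f(-1)>2-h^2\|K\|\ge0$. These are the Schur–Cohn conditions, which place both roots in the open unit disc. This contradicts $|z|>1$. $\square$

*Proof of part 2.* Let $P$ be a coordinate projector. For either expert, $A=I+hF+O(h^2)$, and so

$$(PAP)^{\lfloor T/h\rfloor}\longrightarrow e^{TPFP}P\qquad(h\to0).$$

This is the finite-dimensional Zeno limit (compare Misra and Sudarshan, 1977).

Use four phases. In each phase, the gates equal $1$ on two blocks and $0$ elsewhere. The last step of the phase keeps only the second block.

| Phase | Blocks kept | Duration | Limiting transfer |
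|---|---|---|---|
| 1 | $q_j,\ p_i$ | $T$ | $p_i=-TK_{ij}q_j$ |
| 2 | $p_i,\ q_i$ | $\tau$ | $q_i=S_ip_i$ |
| 3 | $q_i,\ p_j$ | $T$ | $p_j=-TK_{ji}q_i$ |
| 4 | $p_j,\ q_j$ | $\tau$ | $q_j=S_jp_j$ |

Here $S_i=\int_0^\tau\cos(tK_{ii}^{1/2})\,dt$, which is positive definite for small fixed $\tau>0$. One period maps the block $q_j$ to itself. As $h\to0$, this map converges to $T^2S_jK_{ji}S_iK_{ij}$, whose spectral radius is

$$T^2\,\|S_i^{1/2}K_{ij}S_j^{1/2}\|^2.$$

Choose $T$ so that this exceeds $1$. The period map then has spectral radius above $1$ for all sufficiently small $h$. $\square$
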